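\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\title[Maronna's M-estimator for dependent observations]{The random matrix regime of Maronna's M-estimator for dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbb K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
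\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}

\begin{document}

\begin{abstract}
Kammoun and Alouini showed that Maronna's scatter estimator $\hat C_N$, computed from $n$ independent observations made of a high-rank signal and an elliptical noise, is asymptotically a weighted sample covariance matrix $\hat S_N$ when the dimension $N$ is proportional to $n$. We prove that such an equivalent exists without independence, for linear models correlated in space and time. Its weights solve a matrix Dyson equation, and they are not determined by the laws of the individual observations. The relative spectral norm error is $O(\sqrt{\log n/n})$ even if the temporal correlations do not decay at all. For independent observations we recover the earlier theorem, with this rate, without its moment and tail conditions on the noise, and without its upper bounds on the signal power and on the weight function.
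\end{abstract}
\maketitle

\section{Introduction}

Many detection and localization methods start from a scatter matrix estimated on impulsive data. Maronna's M-estimator \cite{Mar} limits the effect of large observations by giving them small weights. Each weight depends on the whole sample, which makes the estimator hard to analyse when the dimension $N$ is comparable to the sample size $n$. Couillet, Pascal and Silverstein \cite{CPS14,CPS15} showed that in this regime it is close in spectral norm to a sample covariance matrix with explicit weights. Kammoun and Alouini \cite{KA} extended this to observations $y_i=A_Ns_i+\sqrt{\tau_i}w_i$, with a Gaussian signal of rank proportional to $N$ and an elliptical noise with textures $\tau_i$.

Other works treat outliers \cite{MCM}, Tyler's estimator \cite{ZCS} and regularized estimators \cite{AMMC}. Two later results are closest to ours. Louart and Couillet \cite{LC} study a regularized estimator for independent concentrated vectors with different covariances. Romanov, Kur and Nadler \cite{RKN} study the unregularized estimator for several classes of identically distributed light-tailed vectors, under weak conditions on the weight function. For their sub-Gaussian classes, all the weights lie within $O(\sqrt{\log n/n})$ of one constant.

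All these results assume independent observations. Independence is what allows a quadratic form in $y_i$, with a matrix built from the other observations, to be replaced by a trace. It excludes coloured sources and correlated clutter, and for such data the replacement is false. Cross-validation in ridge regression meets a related obstacle \cite{AZP}.

We give what is, to our knowledge, the first random matrix equivalent of Maronna's estimator for temporally correlated data. No stationarity or mixing is assumed. In the model of \cite{KA}, the signal may have any temporal correlation matrix, and the noise any correlation matrix whose eigenvalues are bounded below. Even in the independent case the hypotheses become weaker. The textures need no moment, tail or convergence condition beyond tightness, the signal power may be unbounded, and the condition $\phi_\infty<n/N$ on the weight function disappears. Our data are linear in independent light-tailed variables, and heavy tails enter through the textures. The result therefore does not contain the nonlinear classes of independent vectors in \cite{LC,RKN}.

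We keep the change of variables of \cite{CPS15} and the monotone iterations of \cite{Yates}, both used in \cite{KA}. In place of the trace approximation we use a matrix Dyson equation \cite{HRS,AEK,LP}, derived by Gaussian integration by parts as in \cite{HT}, with an anisotropic error in the spirit of \cite{KY}. The main task is to solve this equation jointly with Maronna's, and to prove stability, when the temporal covariance may be singular or unbounded.

{\it Notations:} $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm. We write $\langle M,M'\rangle=\operatorname{Re}\tr M^*M'$, and $e_i$ for the canonical basis vectors. Hermitian matrices are ordered by $\preceq$, and real vectors entrywise. The letter $C$ denotes positive constants, changing from line to line, that depend only on the data $L,u,\omega$ of the assumptions below.

\section{Assumptions and Main results}

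Let $\K$ be $\mathbb R$ or $\mathbb C$. The observations are the columns of
$$
Y=[y_1,\dots,y_n]=\sum_{k=1}^p\xi_kE_k ,
$$
where $p$ is arbitrary, the matrices $E_k\in\K^{N\times n}$ are deterministic, and the $\xi_k$ are independent real variables with mean $0$ and variance $1$. Every centred jointly Gaussian sample has this form. Random textures will be handled by conditioning. Put
$$
\Theta=\frac1N\E[Y^*Y],\qquad \Phi(Q)=\frac1n\E[YQY^*],\qquad \Gamma(T)=\frac1n\E[Y^*TY].
$$
The model varies with $n$, while a constant $L\ge2$ stays fixed.

\begin{assumption}\label{a:regime}
The ratio $c_N=N/n$ lies in $[1/L,1-1/L]$.
\end{assumption}

Maronna's estimator is a positive definite solution of
\begin{equation}\label{eq:maronna}
\hat C_N=\frac1n\sum_{i=1}^nu\Big(\frac1Ny_i^*\hat C_N^{-1}y_i\Big)y_iy_i^* .
\end{equation}

\begin{assumption}\label{a:u}
The function $u:[0,\infty)\to(0,\infty)$ is continuous and non-increasing. The function $\phi(x)=xu(x)$ is non-decreasing, with limit $\phi_\infty\in(1,\infty]$. Whenever $\phi(x_0)<\phi_\infty$, the difference quotients of $\phi$ on $[0,x_0]$ are bounded below by a positive number.
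\end{assumption}

This covers the functions of \cite{KA}, Huber's function, and unbounded $\phi$. Set $\beta_N=\max(c_N,1/\phi_\infty)$. Let $Y^\circ$ be the sum of those terms $\xi_kE_k$ for which $\xi_k$ has a density bounded by $L$.

\begin{assumption}\label{a:stat}
\leavevmode
\begin{enumerate}[i)]
\item Each $\xi_k$ either is bounded by $L$ or satisfies the logarithmic Sobolev inequality $\operatorname{Ent}f^2(\xi_k)\le L\,\E f'(\xi_k)^2$.
\item $\E\langle M,Y\rangle^2\le L\tr(M\Theta M^*)$ for all $M\in\K^{N\times n}$.
\item There is an orthogonal projection $\Pi$ of $\K^n$, of rank $m\ge(\beta_N+1/L)n$, such that $\E\langle M,Y^\circ\rangle^2\ge L^{-1}\tr(M\Pi M^*)$ for all $M\in\K^{N\times n}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:tight}
For each $\eta>0$ there is $\omega(\eta)>0$ such that, for all large $n$, at most $\eta n$ of the numbers $\Theta_{ii}=\frac1N\E\|y_i\|^2$ exceed $\omega(\eta)$.
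\end{assumption}

For Gaussian data, item i) holds and $Y^\circ=Y$. Item ii) compares $Y$ to a matrix with independent, identically distributed rows and the same temporal covariance $\Theta$. It asks that the power be spread in space, and puts no bound on $\|\Theta\|$. Item iii) asks for enough noise. Only the noise needs a density, so the signal may be built from discrete symbols.

Following \cite{CPS15}, but restricting the domain, define
$$
g(x)=\frac{x}{1-c_N\phi(x)}\quad\text{on }\{x\ge0:c_N\phi(x)<1\}.
$$
This is a continuous increasing bijection onto $[0,\infty)$, whatever the value of $c_N\phi_\infty$. Let $v=u\circ g^{-1}$ and $\psi(x)=xv(x)$.

\begin{theorem}[Deterministic weights]\label{th:det}
Under \ref{a:regime}--\ref{a:tight}, for all large $n$, the system
\begin{equation}\label{eq:system}
Q=\Big(\diag\Big(\frac1{v(\delta_j)}\Big)_{j\le n}+\Gamma(T)\Big)^{-1},\quad
T=\Phi(Q)^{-1},\quad
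Q_{ii}=\frac{v(\delta_i)}{1+c_N\psi(\delta_i)}\ \ (i\le n)
\end{equation}
has exactly one solution with $T\succ0$ in $\K^{N\times N}$ and $\delta_1,\dots,\delta_n\ge0$. It satisfies $C^{-1}I_N\preceq T\preceq CI_N$ and $\delta_i\le C\Theta_{ii}$.
\end{theorem}

\begin{theorem}[Random matrix equivalent]\label{th:main}
Under \ref{a:regime}--\ref{a:tight} there is a constant $C$ with the following property. Let $n$ be large and $C\sqrt{\log n/n}\le\varepsilon\le1/C$. With probability at least $1-e^{-n\varepsilon^2/C}$, equation \eqref{eq:maronna} has a unique solution, and
\begin{equation}\label{eq:weights}
e^{-C\varepsilon}\delta_i\le g\Big(\frac1Ny_i^*\hat C_N^{-1}y_i\Big)\le e^{C\varepsilon}\delta_i\qquad(i\le n).
\end{equation}
In particular,
\begin{equation}\label{eq:main}
e^{-C\varepsilon}\hat S_N\preceq\hat C_N\preceq e^{C\varepsilon}\hat S_N,\qquad
\hat S_N=\frac1n\sum_{i=1}^nv(\delta_i)y_iy_i^* .
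\end{equation}
On the same event, these conclusions hold with the same $\delta_i$ when $Y$ is replaced by any $Y'$ such that
\begin{equation}\label{eq:pert}
(Y'-Y)^*(Y'-Y)\preceq n\varepsilon^2\Theta .
\end{equation}
\end{theorem}

Replacing $Y$ by $PY$, with $P$ deterministic and invertible, changes $T$ into $(P^*)^{-1}TP^{-1}$. It leaves $Q$, the $\delta_i$ and the weights of $\hat C_N$ unchanged. To obtain \eqref{eq:main} it is therefore enough to check the assumptions for some $PY$.

We apply this to the complex model $y_i=A_Ns_i+\sqrt{\tau_i}w_i$, where
$$
[s_1,\dots,s_n]=S_0\Theta_s^{1/2},\qquad W=[w_1,\dots,w_n]=W_0\Theta_w^{1/2}.
$$
Here $S_0\in\mathbb C^{K\times n}$ and $W_0\in\mathbb C^{N\times n}$ are standard Gaussian, independent of each other and of the whole array of textures $\tau_i\ge0$. The matrix $A_N\in\mathbb C^{N\times K}$ is deterministic, and so are $\Theta_s,\Theta_w\succeq0$, which have unit diagonal. Put $B_N=A_NA_N^*$, $D=\diag(\tau_i)$ and $\Theta_x=D^{1/2}\Theta_wD^{1/2}$. Given the textures,
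\begin{equation}\label{eq:maps}
\begin{aligned}
\Phi(Q)&=\tfrac1n\tr(\Theta_sQ)\,B_N+\tfrac1n\tr(\Theta_xQ)\,I_N,\\
\Gamma(T)&=\tfrac1n\tr(B_NT)\,\Theta_s+\tfrac1n\tr(T)\,\Theta_x .
\end{aligned}
\end{equation}

\begin{corollary}\label{cor}
Assume \ref{a:regime} and \ref{a:u}. Assume that almost surely the measures $\nu_n=\frac1n\sum_i\boldsymbol\delta_{\tau_i}$ form a tight sequence and, for all large $n$,
\begin{enumerate}[a)]
\item $\Theta_x$ has at least $(\beta_N+1/L)n$ eigenvalues in $[1/L,\infty)$;
\item $b_N=\frac1N\tr(I_N+B_N)^{-1}$ lies in $[1/L,1-1/L]$;
\item $\|B_N\|\le L$ or $\Theta_s\succeq I_n/L$.
\end{enumerate}
Define $\hat S_N$ from \eqref{eq:system} and \eqref{eq:maps}. Then almost surely $\hat C_N$ exists and is unique for all large $n$, and
$$
\big\|\hat S_N^{-1/2}\hat C_N\hat S_N^{-1/2}-I_N\big\|=O\big(\sqrt{\log n/n}\big).
$$
If $I_n/L\preceq\Theta_w\preceq LI_n$, this remains true, with the same $\delta_i$, when each $w_i$ is replaced by $\sqrt Nw_i/\|w_i\|$.
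\end{corollary}

\begin{proof}
Condition on the textures. Let $B'=(I_N+B_N)^{-1}$ and $\tilde Y=(B')^{1/2}Y$. The temporal covariance of $\tilde Y$ is $\Theta=(1-b_N)\Theta_s+b_N\Theta_x$. Thus $\Theta_{ii}\le1+\tau_i$, which gives \ref{a:tight}. Moreover
$$
2\,\E\langle M,\tilde Y\rangle^2=\tr\big(M^*(I_N-B')M\Theta_s\big)+\tr\big(M^*B'M\Theta_x\big).
$$
By b), this is at most $L\tr(M\Theta M^*)$. Let $\Pi$ be the spectral projection of $\Theta_x$ on $[1/L,\infty)$. In either case of c), the same expression is at least $\tr(M\Pi M^*)/(L+L^2)$. So \ref{a:stat} holds with a larger $L$. Theorem \ref{th:main} and the Borel--Cantelli lemma give the first claim.

Normalizing the noise adds $(B')^{1/2}W\diag(\zeta_i)D^{1/2}$ to $\tilde Y$, where $\zeta_i=\sqrt N/\|w_i\|-1$. Standard Gaussian tail bounds give $\max_i|\zeta_i|=O(\sqrt{\log n/n})$ and $\|W\|\le\sqrt L\|W_0\|=O(\sqrt n)$ almost surely. Since $D\preceq L\Theta_x\preceq L^2\Theta$, condition \eqref{eq:pert} holds with $\varepsilon=O(\sqrt{\log n/n})$.
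\end{proof}

\begin{remark}[The independent case]
For $\Theta_s=\Theta_w=I_n$ the matrix $Q$ is diagonal, and \eqref{eq:system} becomes
\begin{equation}\label{eq:indep}
\delta_i=\frac1N\tr(B_N+\tau_iI_N)T,\qquad
T^{-1}=\frac1n\sum_{j=1}^n\frac{v(\delta_j)(B_N+\tau_jI_N)}{1+c_N\psi(\delta_j)} .
\end{equation}
This is the system of \cite{KA}. There, $\nu_n$ converges to a law giving mass less than $1-1/\phi_\infty$ to a neighbourhood of $0$, $\limsup c_N\phi_\infty<1$, $\limsup\|B_N\|<\infty$ and $\liminf\frac1N\tr B_N>0$. These hypotheses imply tightness and a)--c). They also give $\psi\le C$ and $\delta_i\ge(1+\tau_i)/C$. Hence $v(\delta_i)\le C/(1+\tau_i)$ and $\|\hat S_N\|=O(1)$. So $\|\hat C_N-\hat S_N\|=O(\sqrt{\log n/n})$ almost surely, which contains \cite[Theorem 2.2]{KA}. The moment condition and the tail condition A-5 of that paper are not used.
\end{remark}

\section{Analysis of examples}

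\noindent{\bf Stationary series with long memory.}
Let $(y_j)$ be a circular Gaussian series with $\E y_jy_k^*=\int_{-\pi}^{\pi}e^{\mathrm i(j-k)\lambda}\mathsf F(\lambda)\,d\lambda$, and put $\mathsf f=\frac1N\tr\mathsf F$. With $\hat M(\lambda)=\sum_ke^{-\mathrm ik\lambda}Me_k$ we have
$$
2\,\E\langle M,Y\rangle^2=\int\hat M^*\mathsf F\hat M,\qquad \tr(M\Theta M^*)=\int\mathsf f\,\|\hat M\|^2 .
$$
Thus \ref{a:stat} and \ref{a:tight} hold, with $\Pi=I_n$ and a larger $L$, if $I_N/L\preceq\mathsf F\preceq L\mathsf fI_N$ and $\int\mathsf f\le L$. The spectral density may be unbounded, and its eigenvectors may vary with the frequency.

\medskip\noindent{\bf Dependence changes the weights.}
In Corollary \ref{cor} take $N=3n/4$, $u(x)=5/(1+4x)$, $A_N=I_N$, $\tau_i=1$ and $\Theta_w=I_n$. Let $s_{2j-1}=s_{2j}$ for $j\le n/4$, the signals being otherwise independent. All the $y_i$ have the same law, so \eqref{eq:indep} would predict a multiple of $\hat\Sigma=\frac1nYY^*$.

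In \eqref{eq:system} we have $\Gamma(T)=t(\Theta_s+I_n)$, with $t=\frac1n\tr T\in[1/C,C]$. By symmetry and uniqueness, $\delta_i$ takes one value $\delta'$ on the first half of the sample and one value $\delta''$ on the second. Inverting the blocks of $Q^{-1}$ gives
$$
c_N\delta'=2t-\frac{t^2}{2t+1/v(\delta')},\qquad c_N\delta''=2t .
$$
As $v$ is a fixed strictly decreasing function, $v(\delta')-v(\delta'')\ge1/C$. Since $N>n/2$, each half of the sample is orthogonal to some unit vector. Testing on these two vectors yields, for every real $a$,
$$
\|\hat S_N-a\hat\Sigma\|\ge\tfrac12\lambda_{\min}(\hat\Sigma)\big(v(\delta')-v(\delta'')\big).
$$
The spectrum of $\hat\Sigma$ eventually lies in $[1/C,C]$. Hence almost surely $\liminf_n\inf_a\|\hat C_N-a\hat\Sigma\|>0$: the weights of the independent theory are wrong here.

\medskip\noindent{\bf The threshold $\beta_N$ cannot be lowered.}
Let $m$ observations be independent standard Gaussian vectors, and let the others vanish. Then \ref{a:stat} and \ref{a:tight} hold except possibly for the bound on $m$. A solution of \eqref{eq:maronna} requires $m\ge N$. Multiplying the equation by $\hat C_N^{-1}$ and taking traces also gives $n\le m\phi_\infty$. So there is no solution if $m<\beta_Nn$.

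\medskip\noindent{\bf The rate cannot be improved.}
Take independent Gaussian data in Corollary \ref{cor}, with $n=4N$, $A_N=I_N$ and $u(x)=\min(1,2/x)$, so that $v(x)=\min(1,4/x)$. Let $\tau_i=11$ for $i\le k=\lfloor n^{1/4}\rfloor$, and $\tau_i=1$ otherwise. By \eqref{eq:indep}, $\delta_i$ is proportional to $1+\tau_i$ and $\frac1n\sum_i\psi(\delta_i)/(1+\psi(\delta_i)/4)=1$. So $\delta_i\to8$ for $i\le k$, and $\delta_i\to4/3$ for $i>k$.

Let $q_i$ be the middle term of \eqref{eq:weights}. The following statements hold with probability tending to one. First, $v(q_i)=v(\delta_i)=1$ for all $i>k$. Next put $\Sigma_0=\frac1n\sum_{j>k}y_jy_j^*$. The leave-one-out expression of $q_i$ in Section \ref{sec:heur} and convexity of the matrix inverse give, for all $i\le k$,
$$
0\le\frac1Ny_i^*\Sigma_0^{-1}y_i-q_i\le\frac1{Nn}\sum_{j\le k,\,j\ne i}|y_i^*\Sigma_0^{-1}y_j|^2\le\frac{Ck\log n}n .
$$
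Given $\Sigma_0$ and the directions of $y_1,\dots,y_k$, the $k$ forms $y_i^*\Sigma_0^{-1}y_i$ are fixed multiples of independent Gamma$(N)$ variables. By the Berry--Esseen theorem, for a small constant $a>0$, each has a relative deviation of at least $a\sqrt{\log n/n}$ from its mean, in any prescribed direction, with probability at least $n^{-1/8}$. Since $kn^{-1/8}\to\infty$, some $i\le k$ has $|v(q_i)-v(\delta_i)|\ge C^{-1}\sqrt{\log n/n}$. Finally, the Gram matrix of $y_1,\dots,y_k$ is at least $NI_k$. Hence $\|\hat C_N-\hat S_N\|\ge C^{-1}\sqrt{\log n/n}$, while $\|\hat S_N\|\le C$.

\section{Proofs}

From now on \ref{a:regime}--\ref{a:tight} hold, $n$ is large, and $c=c_N$.

\subsection{Heuristic Analysis}\label{sec:heur}

We begin with exact identities. For $r\in(0,\infty)^n$ put $R=\diag(r)$, $Z=Y/\sqrt n$, $\Sigma(r)=ZR^{-1}Z^*$, and
$$
d_i(r)=\frac1Ny_i^*\Sigma(r)^{-1}y_i,\qquad
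q_i(r)=\frac1Ny_i^*\Big(\frac1n\sum_{j\ne i}\frac{y_jy_j^*}{r_j}\Big)^{-1}y_i .
$$
If $\Sigma(r)$ is invertible, then
\begin{equation}\label{eq:H}
\cH=\begin{pmatrix}R&Z^*\\Z&0\end{pmatrix}\quad\text{has inverse}\quad
\begin{pmatrix}\hat Q&\Lambda\\\Lambda^*&-\Sigma(r)^{-1}\end{pmatrix},
\end{equation}
where $\Lambda=R^{-1}Z^*\Sigma(r)^{-1}$ and $\hat Q=R^{-1}-\Lambda ZR^{-1}$. Note that $r_i\hat Q_{ii}=1-cd_i(r)/r_i$. When this is positive, the Sherman--Morrison formula shows that the vectors $y_j$, $j\ne i$, span $\K^N$, and that
\begin{equation}\label{eq:SM}
\frac1{\hat Q_{ii}}=r_i+cq_i(r),\qquad d_i(r)=\frac{q_i(r)}{1+cq_i(r)/r_i}.
\end{equation}
The definitions give $g^{-1}(x)=x/(1+c\psi(x))$. Hence, if
\begin{equation}\label{eq:Psi}
r_i=\Psi_i(r):=1/v(q_i(r))\qquad(i\le n),
\end{equation}
then $d_i(r)=g^{-1}(q_i(r))$ and $1/r_i=u(d_i(r))$, so $\Sigma(r)$ solves \eqref{eq:maronna}.

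The rest of this subsection is motivation only. When $y_i$ is correlated with the other observations, $q_i(r)$ is not close to a trace. However, \eqref{eq:SM} reads it off one entry of $\cH^{-1}$, and $\cH$ is affine in the $\xi_k$. The Dyson equation for $\cH$ predicts $\cH^{-1}\approx\diag(Q,-T)$ entrywise, with $Q^{-1}=R+\Gamma(T)$ and $T^{-1}=\Phi(Q)$. Combining this with \eqref{eq:SM} and \eqref{eq:Psi} leads to \eqref{eq:system}. The solution of \eqref{eq:Psi} is random, so we shall prove the prediction only at two deterministic points $r^-$ and $r^+$, chosen so that $\Psi$ maps the box between them into itself.

\subsection{Rigorous Proofs}

\subsubsection{Preliminary Results}
\leavevmode

\smallskip\noindent{\bf The functions $v$ and $\psi$.}
Put $\beta'=\beta_N+1/(2L)$. Since $m\le n$, we have $\beta'<1$.

\begin{lemma}\label{l:v}
The function $v$ is continuous and non-increasing, $u\le v\le u(0)$, $\psi$ is non-decreasing, and $\psi/(1+c\psi)=\phi\circ g^{-1}$. In particular, $|\log(v(e^tx)/v(x))|\le|t|$ for all $x\ge0$ and real $t$. There are $\delta_*\le C$ with $\phi(g^{-1}(\delta_*))=1/\beta'$, and constants $\theta,\kappa_0\in(0,1/2]$ depending only on $L$ and $u$, such that
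$$
\Big|\log\frac{v(e^tx)}{v(x)}\Big|\le(1-\theta)|t|\qquad(0\le x\le\delta_*,\ |t|\le\kappa_0).
$$
\end{lemma}

\begin{proof}
The first claims follow from $g^{-1}(x)\le x$ and $\psi\circ g=\phi/(1-c\phi)$. Choose $\bar x$ with $\phi(\bar x)=(1/\phi_\infty+1/(2L))^{-1}<\phi_\infty$, and then $x_1\le\bar x$ with $\phi(x_1)=1/\beta'$. As $1-c/\beta'\ge1/(2L)$, the number $\delta_*=g(x_1)$ is at most $2L\bar x$. Choose $\kappa_0$ with $\phi(e^{\kappa_0}\bar x)<\phi_\infty$. Choose $\theta$ so that the difference quotients of $\phi$ on $[0,e^{\kappa_0}\bar x]$ are at least $\theta u(0)$.

Let $0<g(x)<g(y)\le e^{\kappa_0}\delta_*$. Since $g(z)/z$ is non-decreasing, $y\le e^{\kappa_0}\bar x$. Therefore $\phi(y)/\phi(x)\ge1+\theta(y/x-1)\ge(y/x)^\theta$. With $\rho=(1-c\phi(x))/(1-c\phi(y))\ge1$, we get
$$
\frac{\psi(g(y))}{\psi(g(x))}=\rho\,\frac{\phi(y)}{\phi(x)}\ge\Big(\frac{\rho y}x\Big)^\theta=\Big(\frac{g(y)}{g(x)}\Big)^\theta .
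$$
As $v(z)=\psi(z)/z$ is non-increasing, the last claim follows.
\end{proof}

\noindent{\bf The deterministic system.}
Taking $M$ of rank one in \ref{a:stat} and summing gives, for $Q,T\succeq0$,
\begin{equation}\label{eq:flat}
\frac{\tr\Pi Q}{Ln}I_N\preceq\Phi(Q)\preceq\frac{2L\tr\Theta Q}nI_N,\qquad
\frac{\tr T}{Ln}\Pi\preceq\Gamma(T)\preceq\frac{2L\tr T}n\Theta .
\end{equation}
Also $\Gamma(I_N)=c\Theta$ and $\tr T\Phi(Q)=\tr\Gamma(T)Q$.

The principal submatrix of $\Theta$ on $I_\eta=\{i:\Theta_{ii}\le\omega(\eta)\}$ has trace at most $n\omega(\eta)$. It thus has at most $\eta n$ eigenvalues above $\omega(\eta)/\eta$. So there is a subspace $V_\eta\subset\K^n$ of vectors supported in $I_\eta$ with
\begin{equation}\label{eq:V}
\operatorname{codim}V_\eta\le2\eta n,\qquad a^*\Theta a\le\frac{\omega(\eta)}\eta\|a\|^2\quad(a\in V_\eta).
\end{equation}
We shall use only finitely many values of $\eta$, each depending only on $L$.

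If $Q\succ0$, $0\preceq H\preceq Q^{-1}$ and $0\le t<1$, diagonalizing $Q^{1/2}HQ^{1/2}$ shows that
\begin{equation}\label{eq:inv}
(Q^{-1}-tH)^{-1}\succeq Q+tQHQ,\qquad(Q^{-1}+tH)^{-1}\preceq Q-\tfrac t2QHQ .
\end{equation}

For $T\succeq0$ and $r\in(0,\infty)^n$ let $Q(T,r)=(R+\Gamma(T))^{-1}$ and
$$
\Delta_i(T,r)=\frac1c\Big(\frac1{Q(T,r)_{ii}}-r_i\Big)
=\frac1c\min_{a:\,a_i=1}\Big\{a^*\Gamma(T)a+\sum_{j\ne i}r_j|a_j|^2\Big\}.
$$
The second expression shows that $\Delta_i$ is non-decreasing and homogeneous of degree one in $(T,r)$, and that $0\le\Delta_i\le\Gamma(T)_{ii}/c$. The map
$$
\cF(T,r)=\Big(\Phi(Q(T,r))^{-1},\ \big(1/v(\Delta_i(T,r))\big)_{i\le n}\Big)
$$
is thus continuous and order preserving. Its fixed points correspond bijectively to the solutions of \eqref{eq:system}, through $r_i=1/v(\delta_i)$ and $\delta_i=\Delta_i(T,r)$. For a set $J$ of indices, let $R_J=\diag(r_i1_{i\in J})$.

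\begin{proposition}\label{p:apriori}
The iterates of $\cF$ started at $T=0$, $r_i=1/u(0)$ converge to a fixed point. There is a constant $\sigma\in(0,1]$, depending only on $L,u,\omega$, such that every fixed point satisfies, with $J=\{i:\delta_i\le\delta_*\}$,
\begin{equation}\label{eq:apriori}
C^{-1}I_N\preceq T\preceq CI_N,\qquad\delta_i\le C\Theta_{ii},\qquad\Phi(QR_JQ)\succeq\sigma T^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1: a trace bound.} Suppose only that $(T,r)\le\cF(T,r)$. Write $Q=Q(T,r)$, $\delta_i=\Delta_i(T,r)$, $J=\{i:\delta_i\le\delta_*\}$ and $t=\frac1n\tr T$. We show that $t\le C$, and may assume $t>0$. Since $r_i\le1/v(\delta_i)$,
$$
\ell_i:=(\Gamma(T)Q)_{ii}=1-r_iQ_{ii}=\frac{c\delta_i}{r_i+c\delta_i}\ge c\,\phi(g^{-1}(\delta_i))\ge0 .
$$
Since $T\preceq\Phi(Q)^{-1}$, we have $\sum_i\ell_i=\tr T\Phi(Q)\le N$. Outside $J$ we have $\ell_i\ge c/\beta'$, so
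\begin{equation}\label{eq:J}
|J^c|\le\beta'n .
\end{equation}
On $J$ we have $r_i\le1/u(\delta_*)\le C$. By \eqref{eq:flat}, $Q^{-1}\succeq t\Pi/L$, so at most $n-m$ eigenvalues of $Q$ exceed $L/t$. Hence $R_J^{1/2}QR_J^{1/2}$, which is at most $I_n$, has at most $n-m$ eigenvalues above $C/t$. Taking its trace gives $\sum_{i\in J}\ell_i\ge m-|J^c|-Cn/t$. As $c/\beta'\le1$,
$$
N\ge\frac c{\beta'}\Big(|J^c|+\sum_{i\in J}\ell_i\Big)\ge\frac c{\beta'}\Big(m-\frac{Cn}t\Big).
$$
But $m\ge(\beta'+1/(2L))n$, so $t\le C$. By \eqref{eq:flat} it follows that
\begin{equation}\label{eq:rbound}
\Gamma(T)\preceq C\Theta,\qquad\delta_i\le C\Theta_{ii},\qquad r_i\le1/u(C\Theta_{ii}).
\end{equation}

{\it Step 2: existence.} The starting point lies below its image, hence so does every iterate. The iterates increase, and they are bounded by Step 1. They converge to a fixed point.

{\it Step 3: upper bound on $T$.} Let $(T,r)$ be any fixed point, so that $R\succeq I_n/u(0)$. Take $\eta=1/(8L)$, and consider the vectors $a\in V_\eta$ that are supported in $J$ and satisfy $\Pi Qa=Qa$. By \eqref{eq:J} they form a subspace of dimension at least
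$$
|J|-2\eta n-(n-m)\ge n/(4L).
$$
A unit vector in this subspace has $a^*Q^{-1}a\le C$, by \eqref{eq:V} and \eqref{eq:rbound}. Hence $\|\Pi Qa\|=\|Qa\|\ge a^*Qa\ge1/C$. Summing over an orthonormal basis gives $\tr(\Pi QR_JQ)\ge n/C$. Since $Q\succeq QR_JQ$, \eqref{eq:flat} yields
$$
T^{-1}=\Phi(Q)\succeq\Phi(QR_JQ)\succeq I_N/C .
$$

{\it Step 4: lower bound on $T$.} Let $\lambda=\|T^{-1}\|$. Then $Q^{-1}\succeq I_n/u(0)+c\Theta/\lambda$. By \eqref{eq:V}, at most $2\eta n$ of the eigenvalues $\mu_j$ of $\Theta$ exceed $\omega(\eta)/\eta$. So \eqref{eq:flat} gives
$$
\lambda\le\frac{2L}n\sum_{j=1}^n\frac{\mu_j}{1/u(0)+c\mu_j/\lambda}\le\frac{2Lu(0)\omega(\eta)}\eta+\frac{4L\eta}c\lambda .
$$
With $\eta=1/(8L^2)$ we get $\lambda\le C$. Together with Step 3 this proves \eqref{eq:apriori}.
\end{proof}

The last inequality in \eqref{eq:apriori} is the source of stability. Lemma \ref{l:v} gives a strict contraction only for the indices in $J$, and that inequality passes it on to every direction of $T$. Fix a fixed point $(T,r)$. For $0<\kappa\le\kappa_0$ put
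\begin{equation}\label{eq:rpm}
r_i^\pm=r_i\exp\big(\pm\kappa(1-\theta1_{i\in J})\big),\qquad\alpha=\sigma\theta/8 .
\end{equation}

\begin{lemma}\label{l:compare}
\leavevmode
\begin{enumerate}[i)]
\item Let $T'\succ0$. If $T'\preceq e^{\alpha\kappa}\Phi(Q(T',r^+))^{-1}$, then $T'\preceq e^{(1-\alpha)\kappa}T$. If $T'\succeq e^{-\alpha\kappa}\Phi(Q(T',r^-))^{-1}$, then $T'\succeq e^{-(1-\alpha)\kappa}T$.
\item For any $\kappa>0$ and $\kappa'<\kappa$ there is $\kappa''\in[0,\kappa)$ such that, for all $i$,
$$
\Delta_i(e^{\kappa'}T,e^\kappa r)\le e^{\kappa''}\delta_i,\qquad
\Delta_i(e^{-\kappa'}T,e^{-\kappa}r)\ge e^{-\kappa''}\delta_i .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
i) Put $t=\theta\kappa/2$, so that $e^{-\theta\kappa}\le1-t$, $e^{\theta\kappa}\ge1+t$ and $\sigma t/2=2\alpha\kappa$. In the first case, let $\mu$ be the least real number with $T'\preceq e^\mu T$, and let $\nu=\max(\mu,\kappa)$. Then $Q(T',r^+)^{-1}\preceq e^\nu(Q^{-1}-tR_J)$. By \eqref{eq:inv} and \eqref{eq:apriori},
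$$
\Phi(Q(T',r^+))\succeq e^{-\nu}(1+\sigma t)T^{-1}\succeq e^{-\nu+2\alpha\kappa}T^{-1}.
$$
The hypothesis gives $\mu\le\nu-\alpha\kappa$. This forces $\nu=\kappa$ and proves the claim.

In the second case, let $\mu$ be least with $T'\succeq e^{-\mu}T$, and again $\nu=\max(\mu,\kappa)$. Then $Q(T',r^-)^{-1}\succeq e^{-\nu}(Q^{-1}+tR_J)$, so
$$
\Phi(Q(T',r^-))\preceq e^\nu(1-\sigma t/2)T^{-1}\preceq e^{\nu-2\alpha\kappa}T^{-1}.
$$
Again $\mu\le\nu-\alpha\kappa$.

ii) If $\delta_i=0$, both inequalities hold for any $\kappa''$. If $\delta_i>0$, then $(\Gamma(T)Q)_{ii}>0$, so $\Gamma(T)Qe_i\ne0$ and $(Q\Gamma(T)Q)_{ii}>0$. The non-decreasing function $x\mapsto\Delta_i(xT,r)$ therefore has a positive derivative at $1$. Hence
$$
\Delta_i(e^{\kappa'-\kappa}T,r)<\delta_i<\Delta_i(e^{\kappa-\kappa'}T,r).
$$
We conclude by homogeneity, as there are finitely many indices.
\end{proof}

\noindent{\bf Quadratic forms at deterministic weights.}
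The next result replaces the trace approximation. Its error is placed on the matrix argument of $\Delta_i$ alone. This is what allows $\Theta$ to be singular or unbounded.

\begin{proposition}\label{p:random}
Let $r'$ be deterministic with $r/2\le r'\le2r$. There is a deterministic $T'\succ0$ with
\begin{equation}\label{eq:approx}
e^{-C/\sqrt n}\,\Phi(Q(T',r'))^{-1}\preceq T'\preceq e^{C/\sqrt n}\,\Phi(Q(T',r'))^{-1}
\end{equation}
and with the following property. Let $C\sqrt{\log n/n}\le\varepsilon\le1/C$. With probability at least $1-e^{-n\varepsilon^2/C}$, for every $Y'$ satisfying \eqref{eq:pert}, any $n-1$ columns of $Y'$ span $\K^N$, and the forms $q_i$ computed from $Y'$ satisfy
\begin{equation}\label{eq:sandwich}
\Delta_i(e^{-C\varepsilon}T',r')\le q_i(r')\le\Delta_i(e^{C\varepsilon}T',r')\qquad(i\le n).
\end{equation}
\end{proposition}

\begin{proof}
In this proof $R=\diag(r')$, and $O(\cdot)$ refers to the spectral norm. Every $E_k$ vanishes on $\ker\Theta$. So $Z=X\Theta^{1/2}$ with $X=Z(\Theta^\dagger)^{1/2}$, where $\Theta^\dagger$ is the pseudo-inverse. By \ref{a:stat},
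\begin{equation}\label{eq:X}
\E\langle M,X\rangle^2\le\frac Ln\|M\|_F^2 .
\end{equation}
Put
$$
\cX=\begin{pmatrix}0&X^*\\X&0\end{pmatrix}=\sum_k\xi_k\cE_k,\qquad
\cD=\diag(\Theta^{1/2},I_N),\qquad\cS(M)=\sum_k\cE_kM\cE_k .
$$
Then $\cH=\diag(R,0)+\cD\cX\cD$. We regard $\cH$ and $\cG=\cD\cH^{-1}\cD$ as functions of $X$.

By duality, \eqref{eq:X} gives $\|\sum_kx_k\cE_k\|_F^2\le\frac{2L}n\|x\|^2$ for real $x$. The same holds for complex $x$, since the $\cE_k$ are Hermitian. Dualizing again and summing over bases, for unit vectors $a,b$,
\begin{equation}\label{eq:Ek}
\sum_k|a^*\cE_kb|^2\le\frac Cn,\qquad\sum_k\|\cE_kb\|^2\le C,\qquad\sum_k\|\cE_k\|^2\le Cn .
\end{equation}
The first bound gives $\|\cS(ab^*)\|\le C/n$. By the singular value decomposition,
\begin{equation}\label{eq:S}
\|\cS(M)\|\le Cn^{-1/2}\|M\|_F\le C\|M\| .
\end{equation}

Lemma \ref{l:good} provides an open set $\Omega=-\Omega$ with $\mathbb P(X\notin\Omega)\le e^{-n/C}$, and a constant $t_0>0$. Within spectral distance $t_0$ of $\Omega$, the matrix $\cH$ is invertible and $\|X\|+\|\cG\|\le C$. By the resolvent identity, $\cG$ is $C$-Lipschitz there for the spectral norm. Let $\chi=(1-\operatorname{dist}(X,\Omega)/t_0)_+$, and extend products with $\chi$ by zero.

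\smallskip
{\it Step 1: a Gaussian identity.} In Steps 1 and 2 we replace the $\xi_k$ by standard Gaussian variables, which does not change $\Phi$, $\Gamma$ or $\cS$. The off-diagonal blocks of $\cG$ are odd in $X$, and $\chi$ is even. Hence
$$
\bar\cG:=\E[\chi\cG]=\diag(\bar Q,-T'),\qquad 0\preceq\bar Q\preceq CI_n,\quad0\preceq T'\preceq CI_N .
$$
This defines $T'$. Put $\cV=\cX+\cS(\bar\cG)$ and $\cW=\cV\cG\cV-\cV$. We claim that
\begin{equation}\label{eq:stein}
\E[\chi\cV\cG]=O(n^{-1/2}),\qquad\E[\chi\cW]=O(n^{-1/2}).
\end{equation}

Let $\cK$ be $\cG$ or $\cG\cV-I$. In both cases $\chi\cK$ is bounded by $C$ and $C$-Lipschitz in $X$. On $\Omega$, its derivative in $\xi_k$ is $-\cG\cE_k\cK$. Gaussian integration by parts and the last bound in \eqref{eq:Ek} give
$$
\E[\cV\chi\cK]=-\E\big[\cS(\chi\cG-\bar\cG)\,\chi\cK\big]+O(ne^{-n/C}).
$$
Fix a unit vector $b$, and consider one coordinate of $\cS(\chi\cG)b$ as a function of $\xi$. By \eqref{eq:S}, on $\Omega$ its derivative along a unit vector $x$ has modulus at most
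$$
Cn^{-1/2}\Big\|\cG\Big(\sum_kx_k\cE_k\Big)\cG\Big\|_F\le C/n .
$$
Off $\Omega$ the modulus is at most $C$ almost everywhere. By the Gaussian Poincar\'e inequality, each coordinate has variance at most $C/n^2$. So $\E\|\cS(\chi\cG-\bar\cG)b\|^2\le C/n$. The matrix $\cS(\chi\cG-\bar\cG)$ is Hermitian, so the Cauchy--Schwarz inequality proves \eqref{eq:stein}.

\smallskip
{\it Step 2: the equation for $T'$.} Put $\bar\Phi=\E[X\bar QX^*]$, so that
$$
\cS(\bar\cG)=\diag\big(-\E[X^*T'X],\ \bar\Phi\big).
$$
The lower right block of $\cX\cG$ is $Z\Lambda=I_N$. The first estimate in \eqref{eq:stein} therefore gives $\bar\Phi T'=I_N+O(n^{-1/2})$. Both factors are bounded and positive semidefinite, so $\bar\Phi,T'\succeq I_N/C$. In particular $\Gamma(T')\succeq\Theta/C$.

Let $Q'=Q(T',r')$ and $\cA=\diag((Q')^{-1},-\bar\Phi)$. Then
$$
\cH=\cA+\cD\cV\cD,\qquad\cM:=\cD\cA^{-1}\cD=O(1).
$$
The resolvent identity, applied once and twice, yields
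\begin{equation}\label{eq:res}
\cG=\cM-\cM\cV\cG,\qquad\cH^{-1}-\cA^{-1}=\cA^{-1}\cD\,\cW\,\cD\cA^{-1}.
\end{equation}
The first identity and \eqref{eq:stein} give $\bar Q=\Theta^{1/2}Q'\Theta^{1/2}+O(n^{-1/2})$. By \eqref{eq:S}, $\bar\Phi=\Phi(Q')+O(n^{-1/2})$. So the eigenvalues of $\Phi(Q')T'$ are $1+O(n^{-1/2})$, which is \eqref{eq:approx}. The second identity gives, with $f_i=(\Theta^{1/2}Q'e_i,0)$,
\begin{equation}\label{eq:entry}
\hat Q_{ii}-Q'_{ii}=f_i^*\cW f_i,\qquad\|f_i\|^2\le C\,(Q'\Gamma(T')Q')_{ii}.
\end{equation}

\smallskip
{\it Step 3: concentration.} We return to the original $\xi_k$, keeping the deterministic matrices $\bar\cG$ and $\cM$. Within distance $t_0$ of $\Omega$, a multiplication using \eqref{eq:res} shows that
$$
\cL=\begin{pmatrix}\cV&I\\I&-\cM\end{pmatrix}\quad\text{has inverse}\quad
\begin{pmatrix}\cG&I-\cG\cV\\I-\cV\cG&\cW\end{pmatrix}.
$$
There $\|\cL^{-1}\|\le C_0$ for a constant $C_0$. Fix a smooth real function $h$ equal to $1/x$ for $|x|\ge1/C_0$. On $\Omega$, $\cW$ is the lower right block of $h(\cL)$. By \eqref{eq:stein}, the Gaussian expectation of that block is $O(n^{-1/2})$.

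The matrix $\cL$ is Hermitian and affine in $\xi$. Lemma \ref{l:univ} and a union bound over $i$ show that, with probability at least $1-e^{-n\varepsilon^2/C}$,
$$
X\in\Omega\qquad\text{and}\qquad|f_i^*\cW f_i|\le\varepsilon\|f_i\|^2\quad(i\le n).
$$
A matrix satisfying \eqref{eq:pert} can be written $Y'=\sqrt nX'\Theta^{1/2}$ with $\|X'-X\|\le\varepsilon$, and we may assume $\varepsilon\le t_0$. Passing from $X$ to $X'$ changes $\cW$ by $O(\varepsilon)$. So \eqref{eq:entry} gives, for $Y'$,
$$
|\hat Q_{ii}-Q'_{ii}|\le\tfrac t2(Q'\Gamma(T')Q')_{ii},\qquad t=C\varepsilon .
$$
We may also assume $t\le1/2$. By \eqref{eq:inv} with $H=\Gamma(T')$,
$$
0<Q((1+t)T',r')_{ii}\le\hat Q_{ii}\le Q((1-t)T',r')_{ii}.
$$
Positivity of $\hat Q_{ii}$ gives the spanning property, and \eqref{eq:SM} gives \eqref{eq:sandwich}.
\end{proof}

\subsubsection{Proof of the Main Theorems}

\begin{proof}[Proof of Theorem \ref{th:det}]
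Only uniqueness remains after Proposition \ref{p:apriori}. Let $(T,r)\ne(T',r')$ be fixed points of $\cF$. After exchanging them if necessary, the least $\kappa$ with $T'\preceq e^\kappa T$ and $r'\le e^\kappa r$ is positive. Then $\delta'_i\le e^\kappa\delta_i$ for all $i$. By Lemma \ref{l:v}, $r'_i<e^\kappa r_i$ on $J$. Thus $\diag(r')\preceq e^\kappa(R-tR_J)$ for some $t\in(0,1)$.

By \eqref{eq:inv} and \eqref{eq:apriori}, $T'\preceq e^\kappa(1+\sigma t)^{-1}T$. Lemma \ref{l:compare} ii) now gives $\kappa''\in[0,\kappa)$ with $\delta'_i\le e^{\kappa''}\delta_i$ for all $i$. Hence $r'\le e^{\kappa''}r$. These two bounds contradict the minimality of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
{\it Existence and approximation.} Let $C_1$ be the constant of Proposition \ref{p:random}, and put $\kappa=2C_1\varepsilon/\alpha$. If the constant of the theorem is large enough, then $\kappa\le\kappa_0$. Apply the proposition to the vectors $r^\pm$ of \eqref{eq:rpm}, and call $T^\pm$ the resulting matrices. We work on the intersection of the two events, with any $Y'$ satisfying \eqref{eq:pert}, whose columns we again call $y_i$.

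Since $C_1/\sqrt n\le\alpha\kappa$, \eqref{eq:approx} and Lemma \ref{l:compare} i) give $T^+\preceq e^{(1-\alpha)\kappa}T$ and $T^-\succeq e^{-(1-\alpha)\kappa}T$. Insert these bounds, with $r^+\le e^\kappa r$ and $r^-\ge e^{-\kappa}r$, in \eqref{eq:sandwich}. Lemma \ref{l:compare} ii) with $\kappa'=(1-\alpha/2)\kappa$ provides $\kappa''\in[0,\kappa)$ such that
\begin{equation}\label{eq:qpm}
q_i(r^+)\le e^{\kappa''}\delta_i,\qquad q_i(r^-)\ge e^{-\kappa''}\delta_i .
\end{equation}
By Lemma \ref{l:v}, for every $i$,
\begin{equation}\label{eq:barrier}
\Psi_i(r^+)\le r_ie^{\kappa''(1-\theta1_{i\in J})}<r_i^+,\qquad
\Psi_i(r^-)\ge r_ie^{-\kappa''(1-\theta1_{i\in J})}>r_i^- .
\end{equation}
The functions $q_i$ and $\Psi_i$ are continuous and non-decreasing on $(0,\infty)^n$. The iterates of $\Psi$ from $r^-$ therefore increase to a fixed point $\hat r$ with $r^-\le\hat r\le r^+$. By \eqref{eq:Psi}, $\hat C_N=\Sigma(\hat r)$ solves \eqref{eq:maronna}, and $g(d_i(\hat r))=q_i(\hat r)$. So \eqref{eq:qpm} gives \eqref{eq:weights}, and Lemma \ref{l:v} gives \eqref{eq:main}.

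\smallskip
{\it Uniqueness.} We use the classical extreme eigenvalue argument (compare \cite{Mar}), with \eqref{eq:barrier} in place of a general position hypothesis. Suppose there are two solutions. After exchanging them and changing coordinates, one is $I_N$ and the other is a matrix $\Sigma'$ with largest eigenvalue $\lambda>1$. Let $E$ be the corresponding eigenspace. Put $d_i=\|y_i\|^2/N$ and $d_i'=\frac1Ny_i^*(\Sigma')^{-1}y_i$. Then $d'_i\ge d_i/\lambda$, with equality only if $y_i\in E$. Therefore
$$
u(d_i')\le u(d_i/\lambda)\le\lambda u(d_i).
$$
The matrix $\lambda I_N-\Sigma'=\frac1n\sum_i(\lambda u(d_i)-u(d_i'))y_iy_i^*$ vanishes on $E$. So both inequalities are equalities on the non-empty set $S=\{i:y_i\notin E^\perp\}$.

Let $i\in S$. The second equality reads $\phi(d_i/\lambda)=\phi(d_i)$, and by \ref{a:u} this value is $\phi_\infty$. Then $u(x)=\phi_\infty/x$ for $x\ge d_i/\lambda$, and the first equality gives $y_i\in E$. Thus every observation lies in $E$ or in $E^\perp$. For every $\rho\in(0,\infty)^n$ the matrix $\Sigma(\rho)$ is then block diagonal, so
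$$
c\sum_{i\in S}d_i(\rho)/\rho_i=\dim E .
$$
At $\rho_i=1/u(d_i)$, every term of the sum equals $\phi_\infty$. At $\rho=r^+$, \eqref{eq:SM} and \eqref{eq:barrier} give, with $q_i=q_i(r^+)>0$,
$$
\frac{d_i(r^+)}{r_i^+}=\frac{q_i/r_i^+}{1+cq_i/r_i^+}<\frac{\psi(q_i)}{1+c\psi(q_i)}\le\phi_\infty .
$$
This is a contradiction.
\end{proof}

\appendix
\section{Technical Lemmas}

The $\xi_k$ are sub-Gaussian with a constant depending only on $L$. We use four published facts, in which $C$ depends only on $L$.

\begin{enumerate}[(F1)]
\item If independent real variables have densities bounded by $L$, the orthogonal projection of their vector on any $l$-dimensional subspace has a density bounded by $C^l$ \cite[Theorem 1.1]{RV15}.
\item For a real matrix $A$, $\mathbb P(|\|A\xi\|-\|A\|_F|>t)\le2e^{-t^2/(C\|A\|^2)}$ \cite[Theorem 2.1]{RV13}.
\item An $a$-Lipschitz function $F$ of independent variables satisfying the logarithmic Sobolev inequality of \ref{a:stat} obeys $\mathbb P(F-\E F>t)\le e^{-t^2/(Ca^2)}$ \cite[Chapter 5]{Led}.
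\item Let $F$ be a function of independent variables, and $F_k$ its infimum over the $k$th variable. If $\sum_k(F-F_k)^2\le a^2$, then $\mathbb P(F-\E F>t)\le e^{-t^2/(2a^2)}$ \cite[Theorem 6.7]{BLM}.
\end{enumerate}

The first lemma uses the notation of the proof of Proposition \ref{p:random}.

\begin{lemma}\label{l:good}
There are an open set $\Omega=-\Omega\subset\K^{N\times n}$ and $t_0\ge1/C$ with the following properties. First, $\mathbb P(X\notin\Omega)\le e^{-n/C}$, both for the $\xi_k$ and for standard Gaussian variables in their place. Second, for any matrix $X$ within spectral distance $t_0$ of $\Omega$, and $Z=X\Theta^{1/2}$, the matrices $ZR^{-1}Z^*$ and $\cH$ are invertible and $\|X\|+\|\cD\cH^{-1}\cD\|\le C$.
\end{lemma}

\begin{proof}
Standard Gaussian variables also satisfy \ref{a:stat}, so one argument covers both cases. Let $d=\dim_{\mathbb R}\K$. The unit sphere of $\K^l$ has a $\rho$-net with at most $(3/\rho)^{dl}$ points, for $\rho\le1$. We establish three estimates.

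(a) By \eqref{eq:X}, $\operatorname{Re}b^*Xa$ is sub-Gaussian with variance proxy $C/n$ for unit $a,b$. A union bound over $\frac14$-nets gives $\|X\|<C_2$ with probability at least $1-e^{-n}$, where $C_2\ge1$ depends only on $L$.

(b) Let the $l$ columns of $U$ be an orthonormal basis of $V_{1/(4L)}\cap\operatorname{range}\Pi$. Then $l\ge N+n/(2L)$. By \eqref{eq:V} and \eqref{eq:rbound}, $\|\Theta^{1/2}U\|\le C$ and $U^*RU\preceq CI_l$.

Fix a unit $b\in\K^N$. By \ref{a:stat} iii), the vector $U^*(Y^\circ)^*b\in\mathbb R^{dl}$ has covariance at least $I/L$. By (F1) its density is at most $C^{dl}$. Since $Y-Y^\circ$ is independent of $Y^\circ$, the same is true of $U^*Y^*b$. As $l\ge n/L$, the volume of a ball of radius $2t\sqrt n$ gives
$$
\mathbb P(\|U^*Z^*b\|\le2t)\le(Ct)^{dl}.
$$
On the event in (a) we have $\|ZU\|\le C$. A union bound over a $t/C$-net yields
$$
\mathbb P\Big(\|X\|<C_2,\ \min_{\|b\|=1}\|U^*Z^*b\|\le t\Big)\le C^nt^{d(l-N)}\le e^{-n}
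$$
for a small constant $t>0$.

(c) Let $U_1$ be the span of the eigenvectors of $\Theta$ with eigenvalues above $\omega(\eta)/\eta$, so that $\dim U_1\le2\eta n$. For a unit $a\in U_1$ we have $\E\|Xa\|^2=c\ge1/L$. By \eqref{eq:X}, the map $\xi\mapsto Xa$ has norm at most $\sqrt{L/n}$. So (F2) gives $\|Xa\|>1/(2\sqrt L)$ except with probability $2e^{-n/C_3}$, where $C_3$ depends only on $L$. Take a net of the unit sphere of $U_1$ with mesh $1/(4C_2\sqrt L)$, and choose $\eta$ so small, in terms of $L$, that it has at most $e^{n/(2C_3)}$ points. Then $\|Xa\|>1/(4\sqrt L)$ for all unit $a\in U_1$, except with probability $2e^{-n/(2C_3)}$.

Let $\Omega$ be the set of matrices $X$ such that $\|X\|<C_2$, $\|U^*\Theta^{1/2}X^*b\|>t$ for all unit $b$, and $\|Xa\|>1/(4\sqrt L)$ for all unit $a\in U_1$. It is open and symmetric. For a small constant $t_0$, these three bounds hold up to a factor $2$ within distance $t_0$ of $\Omega$. Fix such an $X$.

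Since $R^{-1}\succeq U(U^*RU)^{-1}U^*\succeq UU^*/C$, the matrix $\Sigma=ZR^{-1}Z^*$ is at least $I_N/C$. So \eqref{eq:H} applies. Split any $a\in\K^n$ as $a_1+a_2$ along $U_1\oplus U_1^\perp$. Then $\|\Theta^{1/2}a_2\|\le C\|a\|$ and $\|\Theta^{1/2}a_1\|\le C\|Za_1\|\le C(\|Za\|+\|a\|)$. As $R\succeq I_n/(2u(0))$, we get
\begin{equation}\label{eq:coercive}
\|\Theta^{1/2}a\|\le C\big(\|Za\|+\|R^{1/2}a\|\big).
\end{equation}
From $Z\Lambda=I_N$ and $\Lambda^*R\Lambda=\Sigma^{-1}$ we deduce $\|\Theta^{1/2}\Lambda\|\le C$. Finally, $\hat Q=R^{-1/2}PR^{-1/2}$, where $P$ is the orthogonal projection on $\ker(ZR^{-1/2})$. By \eqref{eq:coercive}, $\|\Theta^{1/2}R^{-1/2}P\|\le C$, and so $\|\Theta^{1/2}\hat Q\Theta^{1/2}\|\le C$. All the blocks of $\cD\cH^{-1}\cD$ are now bounded.
\end{proof}

The comparison with Gaussian variables in the second lemma is close to the resolvent universality theorem of Brailovskaya and van Handel \cite{BvH}. We give a direct proof, which needs no truncation.

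\begin{lemma}\label{l:univ}
Let $\cL(x)=\cL_0+\sum_kx_k\cE_k$ be Hermitian for $x\in\mathbb R^p$. Assume that $\|\sum_kx_k\cE_k\|\le C_0\|x\|/\sqrt n$ and $\sum_k\|\cE_kb\|^2\le C_0\|b\|^2$ for all $x,b$. Let $h$ be a smooth real function equal to $1/x$ outside a bounded interval. For a unit vector $f$ put $F(x)=f^*h(\cL(x))f$, and let $\gamma$ be standard Gaussian in $\mathbb R^p$. Then
$$
|\E F(\xi)-\E F(\gamma)|\le C/\sqrt n,\qquad\mathbb P(|F(\xi)-\E F(\xi)|>t)\le4e^{-nt^2/C},
$$
where $C$ depends only on $C_0$, $L$ and $h$.
\end{lemma}

\begin{proof}
The function $h$ and all its derivatives are square integrable. So $h(x)=\int e^{\mathrm i\lambda x}\hat h(\lambda)\,d\lambda$ with $\int(1+|\lambda|)^7|\hat h(\lambda)|\,d\lambda<\infty$. Put
$$
F_\lambda(x)=f^*e^{\mathrm i\lambda\cL(x)}f,\qquad
\pi_k(\lambda,x)=\int_{-1}^1\|\cE_ke^{\mathrm is\lambda\cL(x)}f\|^2\,ds .
$$
Then $\pi_k\le C/n$ and $\sum_k\pi_k\le C$. Duhamel's formula is
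$$
e^{\mathrm is\lambda\cL(x+te_k)}-e^{\mathrm is\lambda\cL(x)}
=\mathrm i\lambda t\int_0^se^{\mathrm i(s-s')\lambda\cL(x+te_k)}\cE_ke^{\mathrm is'\lambda\cL(x)}\,ds' .
$$
It gives
\begin{equation}\label{eq:shift}
\pi_k(\lambda,x+te_k)\le C(1+|\lambda t|)^2\pi_k(\lambda,x).
\end{equation}
It also writes $\partial_k^jF_\lambda$ as $j!(\mathrm i\lambda)^j$ times the integral of
$$
f^*e^{\mathrm is_0\lambda\cL}\cE_ke^{\mathrm is_1\lambda\cL}\cdots\cE_ke^{\mathrm is_j\lambda\cL}f
$$
over the simplex $s_0+\dots+s_j=1$. Apply the Cauchy--Schwarz inequality to the two outer factors $\cE_k$, and bound an inner one by $C_0/\sqrt n$. We obtain
\begin{equation}\label{eq:deriv}
|\partial_k^2F_\lambda|\le C\lambda^2\pi_k,\qquad|\partial_k^3F_\lambda|\le C|\lambda|^3n^{-1/2}\pi_k .
\end{equation}

{\it Expectation.} Take $\gamma$ independent of $\xi$. For $0\le s\le\pi/2$ let $\zeta=\xi\sin s+\gamma\cos s$, with derivative $\dot\zeta$. Then $\E\dot\zeta_k=\E\dot\zeta_k\zeta_k=0$, and
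$$
\frac d{ds}\E F_\lambda(\zeta)=\sum_k\E\big[\dot\zeta_k\,\partial_kF_\lambda(\zeta)\big].
$$
Expand $\partial_kF_\lambda$ around $\zeta^{(k)}=\zeta-\zeta_ke_k$, which is independent of $(\zeta_k,\dot\zeta_k)$. The terms of order $0$ and $1$ contribute nothing. By \eqref{eq:shift} and \eqref{eq:deriv}, the remainder contributes at most
$$
C(1+|\lambda|)^5n^{-1/2}\,\E\pi_k(\lambda,\zeta^{(k)}).
$$
The event $\{|\zeta_k|\le2\}$ has probability at least $3/4$ and is independent of $\zeta^{(k)}$. So \eqref{eq:shift} gives $\E\pi_k(\lambda,\zeta^{(k)})\le C(1+|\lambda|)^2\E\pi_k(\lambda,\zeta)$. Summing over $k$ and integrating in $s$,
$$
|\E F_\lambda(\xi)-\E F_\lambda(\gamma)|\le C(1+|\lambda|)^7n^{-1/2}.
$$
Integration against $\hat h$ proves the first claim.

{\it Concentration.} Since $|F_\lambda(x)-F_\lambda(x')|\le|\lambda|\,\|\cL(x)-\cL(x')\|$, the function $F$ is $C/\sqrt n$-Lipschitz. By \eqref{eq:shift} and \eqref{eq:deriv},
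$$
\sup_{|t|\le2L}|F(x+te_k)-F(x)|\le C|\partial_kF(x)|+C\int(1+|\lambda|)^4\pi_k(\lambda,x)|\hat h(\lambda)|\,d\lambda .
$$
Each of these integrals is at most $C/n$, and their sum over $k$ is at most $C$. So the squares of the left-hand sides sum to at most $C/n$. Let $\E'$ denote expectation over those $\xi_k$ that are bounded by $L$. Apply (F4) to $\pm(F-\E'F)$ conditionally on the other variables, and (F3) to $\pm\E'F$. This proves the second claim.
\end{proof}

\end{document}
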